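# Universality of Passive Gas Networks: Feasible Region Characterizations and the Limits of Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of one gas pipe has a simple convex hull. We determine, up to closure, what the feasible set of a whole network of pipes can be. Firstly, for every power law other than Ohm's, we show that the potential at an inner node can approximate any monotone, affinely equivariant function of the terminal potentials. Any $N$ pairwise consistent scenarios can be matched to accuracy $\varepsilon$ with $(N/\varepsilon)^{O(1)}$ identical pipes. Secondly, we show that the limits of single-source capacity regions are exactly the compact down-closed sets. Under two-sided pressure bounds with a common point, the limits are exactly the compact star-shaped sets, and with one fixed load they are all compact sets. Thirdly, we bound the gap of the second-order cone relaxation on every single-source network, and show that the bound is tight up to a logarithmic factor even for the convex hull of the entire network. We also prove nearly tight inapproximability results for throughput and for transportation with storage, and polynomial-factor inapproximability for bookings. None of the constructions uses a compressor, a valve or a discrete decision.

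## 1 Introduction

Global optimization methods for gas networks are built on convex relaxations. Okumuşoğlu and Kocuk [1] found the exact convex hulls for a single pipe and a single compressor, and used them in a multi-period model with storage. On most of their test instances with a cost objective, the remaining gap is close to zero. This suggests that networks of pipes might have a structure that keeps them close to convex. Three questions arise:

- **Shape:** Which sets occur as the feasible loads of a gas network?
- **Relaxation quality:** How much can a convex relaxation, or the use of storage, add to these sets?
- **Complexity:** How hard is approximate optimization when the only nonconvexity is the pressure loss in pipes?

### 1.1 Literature Review

Several necessary properties of passive networks are known. The stationary flow minimizes a convex energy [2], and potentials depend monotonically on loads and boundary potentials [3]. Schewe, Schmidt and Thürauf [4] study convexity, connectedness and star-shapedness of the sets of feasible nominations and bookings. Work on network reduction [5, 6] asks when a network can be replaced by a smaller one with the same terminal behavior. We know of no converse to the necessary properties, that is, no description of all pressure responses or all feasible regions.

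Mixed-integer second-order cone (MISOCP) relaxations were developed in [7] and strengthened in [1], and junctions are studied in [8]. These works convexify small substructures and do not bound the gap on meshed networks.

Maximum flow between two nodes is easy in a passive network and NP-hard with switches [9]. Thürauf [10] proved that validating a booking is coNP-hard, by a reduction from Partition. Groß, Pfetsch and Skutella [11] proved that two-period feasibility with buffers is strongly NP-hard, and that buffering can give unbounded gains. Their constructions feed gas into the network at many nodes, and they give no polynomial inapproximability factor.

We use several ideas from other areas. Scellier and Mishra [12] prove universal approximation for circuits with diodes and amplifiers, and we use the same device of scaling conductances from layer to layer. Proposition 1 is a variant of a phenomenon in Banach space geometry: contractive hyperplanes and convex bodies in $\ell_p$, $p\ne2$, are defined by functionals with at most two nonzero coordinates [13, 14]. Passing from pairs of scenarios to all scenarios with a majority operation is the idea of Baker and Pixley [15]. Lemma 4 adapts the weight method for searching with lies [16]. The failure of subadditivity for $p$-harmonic measure [17] is a continuous precedent for strongly nonlinear responses. The proof of Theorem 3(ii) uses Maz'ya's level set method [18].

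### 1.2 Our Contributions

- **Characterization of pressure responses:** Theorem 1 shows that monotonicity and affine equivariance are the only restrictions on the potential at an inner node. The approximating networks consist of identical pipes, and have polynomial size for a fixed number of terminals.
- **Characterization of feasible regions:** Theorem 2 determines the closures of three classes of feasible regions. In each case, the elementary necessary conditions are sufficient.
- **Guarantees and matching limits:** Consider one source and $k$ customers, and let $\rho$ be the ratio of the largest to the smallest allowed potential drop. Theorem 3 approximates throughput within $\min\{k,\sqrt\rho\}$, and bounds the relaxation gap and the gain from storage by $\sqrt\rho$ times a logarithmic term. Theorem 4 shows that these factors are essentially optimal, and strengthens the hardness result of [10] to a polynomial gap.

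Section 2 defines the models. Section 3 proves the characterizations, and Section 4 derives their consequences. Section 5 concludes.

## 2 Problem Formulation

### 2.1 Problem Setting

A *network* is a finite graph whose edges are pipes, with parallel pipes allowed. Node $i$ has a potential $\pi_i$, which for gas is the squared pressure. A pipe $e=\{i,j\}$ of resistance $w_e>0$ carries a flow $f$ from $i$ to $j$ with
$$\pi_i-\pi_j=w_e\,\mathrm{sgn}(f)|f|^{\alpha}.$$
The exponent $\alpha>0$ is $2$ for the Weymouth equation, $1.852$ for the Hazen–Williams equation for water, and $1$ for Ohm's law. Put $\varphi(t)=\mathrm{sgn}(t)|t|^{1/\alpha}$, and call $c_e=w_e^{-1/\alpha}$ the *conductance*. The net outflow at node $i$ is
$$(L\pi)_i=\sum_{e=\{i,j\}}c_e\,\varphi(\pi_i-\pi_j).$$
Thus $L$ is the graph $p$-Laplacian with $p=1+1/\alpha$.

A *$k$-terminal network* has terminals $1,\dots,k$, at least one in each component, and an output node $o$ that is not a terminal. Given $x\in\mathbb R^k$, let $\pi$ equal $x$ on the terminals and satisfy $L\pi=0$ elsewhere. The *response* of the network is $g(x)=\pi_o$. In a *unit network* $G$ all conductances are $1$, and $|G|$ denotes the number of pipes.

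### 2.2 Gas Network Modeling

A *gas network* is a connected network with $\alpha=2$, a supply node $0$, customers $1,\dots,k$, and bounds $[\underline\pi_v,\bar\pi_v]$ at every node. Customer $i$ withdraws $d_i\in\mathbb R$, including any net injection into a local store. Node $0$ supplies the balance. The *drop* $u(d)$ is defined by
$$u_0=0,\qquad (Lu)_i=d_i\ \text{ at customers},\qquad (Lu)_v=0\ \text{ at all other nodes }v\neq 0.$$
It satisfies $u(td)=t^2u(d)$ for $t\ge0$. The *feasible region* is
$$\mathcal F=\{d\in\mathbb R^k:\ \exists\,\pi_0\ \text{ with }\ \underline\pi_v\le\pi_0-u_v(d)\le\bar\pi_v\ \text{ for all }v\}.$$
This is one period of the model in [1], without active elements and with nonbinding flow bounds.

In a *delivery network*, $\pi_0$ is fixed, gas enters only at node $0$, and each node $v\neq0$ has a lower bound $\pi_0-\Delta_v$ with $\Delta_v>0$. Its *capacity region* is
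$$\mathcal D=\{d\in\mathbb R^k_+:\ u_v(d)\le\Delta_v\ \text{ for all }v\neq0\}.$$
We put $\rho=\max_v\Delta_v/\min_v\Delta_v$.

Let $\mathcal D^{\rm rel}\supseteq\mathcal D$ consist of the $d\ge0$ that admit a flow with withdrawals $d$ and drops $u'$ as follows: $u'_0=0$, $u'_v\le\Delta_v$, and $u'_j-u'_i\ge w_ef_e^2$ whenever pipe $e$ carries $f_e>0$ from $i$ to $j$. With binary direction variables, the MISOCP relaxations R1 and R2 of [1] project into $\mathcal D^{\rm rel}$.

### 2.3 Optimization Problems

The *throughput* of a delivery network is $\max\{\sum_i d_i:d\in\mathcal D\}$.

For *transportation with storage*, customer $i$ consumes $\sigma q_i$ in each of $T$ periods, where $q_i>0$. It has a lossless store of ample capacity, which must end at its initial level. The largest stress factor that can be served is
$$\sigma_T=\max\Big\{\sigma:\ \sigma q=\frac1T\sum_{t=1}^Td^t,\quad d^1,\dots,d^T\in\mathcal D\Big\}.$$
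The value $\sigma_1$ is obtained by computing $u(q)$ and scaling. We also put $\sigma^{\rm rel}=\sup\{\sigma:\sigma q\in\operatorname{conv}\mathcal D^{\rm rel}\}$.

A *booking* of $b$ units per customer in a gas network is feasible if $[0,b]^k\subseteq\mathcal F$.

## 3 Main Results

### 3.1 Notation and preliminaries

We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{med}$ for the median of three numbers. We put $\operatorname{osc}x=\max_ix_i-\min_ix_i$ and $\psi(d)=(d_i|d_i|)_i$.

Let $\omega(t)=\alpha t$ if $\alpha\ge1$, and $\omega(t)=2t^\alpha$ if $\alpha<1$. Then
$$|a-b|\le\ell\,\omega\big(|\varphi(a)-\varphi(b)|/\varphi(\ell)\big)\qquad\text{for }a,b\in[-\ell,\ell].\tag{1}$$

Parts (i) and (ii) of the following lemma are standard [2, 3].

**Lemma 1.** *Let $Z$ be a set of nodes that meets every component.*

*(i) There is exactly one $\pi$ with prescribed values on $Z$ and prescribed $L\pi$ off $Z$.*

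*(ii) If $\pi\le\pi'$ on $Z$ and $L\pi\le L\pi'$ off $Z$, then $\pi\le\pi'$. In particular, if $L\pi=0$ off $Z$, then $\pi$ lies between its extreme values on $Z$ (maximum principle).*

*(iii) Let $\pi=\pi'$ on $Z$, and let $L\pi=L\pi'$ off $Z$ except at one node $o$, where they differ by at most $I$. Suppose that $\pi$ and $\pi'$ have oscillation at most $\ell$. Suppose also that $o$ is joined to $Z$ by a path of at most $n$ steps, each of total conductance at least $c$. Then*
$$|\pi_o-\pi'_o|\le n\ell\,\omega\Big(\frac{I}{c\,\varphi(\ell)}\Big).$$

*Proof.* (i) The equations are the optimality conditions of $\frac1p\sum_e c_e|\pi_i-\pi_j|^p$ plus a linear term. This function is strictly convex and coercive in the values off $Z$.

(ii) Suppose that $\max(\pi-\pi')>0$. The set of maximizers avoids $Z$, so some maximizer $i$ has a neighbor that is not a maximizer. Then $(L\pi)_i>(L\pi')_i$, a contradiction.

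(iii) We may assume $(L\pi)_o\ge(L\pi')_o$, so that $h=\pi-\pi'\ge0$. Consider a step $\{i,j\}$ of the path with $h_i>h_j$. The set $S=\{v:h_v\ge h_i\}$ avoids $Z$, so $\sum_{v\in S}(L\pi-L\pi')_v\le I$. This sum equals the total increase of flow on the pipes leaving $S$, and each such increase is positive. Hence
$$0<\varphi(\pi_i-\pi_j)-\varphi(\pi'_i-\pi'_j)\le I/c.$$
Apply (1) to bound $h_i-h_j$, and add along the path. ∎

### 3.2 Characterization of pressure responses

We call $g:\mathbb R^k\to\mathbb R$ *admissible* if it is nondecreasing in each coordinate and
$$g(ax+b\mathbf 1)=ag(x)+b\qquad\text{for all }a,b\in\mathbb R.$$
Such a function is $1$-Lipschitz, and $\min x\le g(x)\le\max x$. Convex combinations of coordinates, the median, and compositions of admissible functions are admissible. If two admissible functions differ by at most $\varepsilon$ on $[0,1]^k$, they differ by at most $\varepsilon\operatorname{osc}x$ at every $x$. We then call them *$\varepsilon$-close*.

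We call scenarios $(x^s,y^s)\in[0,1]^k\times\mathbb R$, $s=1,\dots,N$, *consistent* if
$$(y^s,y^t)\in\operatorname{conv}\{(x^s_i,x^t_i):i=1,\dots,k\}\qquad\text{for all }s,t.$$
In words, any two of them are matched by a convex combination of the coordinates.

**Theorem 1.** *Let $\alpha\neq1$. There is a constant $C=C(\alpha)$ such that the following hold for every $\varepsilon\in(0,\frac12]$.*

*(i) For any $N$ consistent scenarios, there is a unit network with at most $(N/\varepsilon)^C$ pipes whose response satisfies $|g(x^s)-y^s|\le\varepsilon$ for all $s$. For rational data, it can be constructed in time polynomial in the input size and $1/\varepsilon$.*

*(ii) A function is a locally uniform limit of responses if and only if it is admissible. Every admissible function on $\mathbb R^k$ is $\varepsilon$-close to the response of a unit network with at most $\varepsilon^{-Ck}$ pipes.*

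For $\alpha=1$ all responses are linear, so the hypothesis is necessary. The proof has two stages. A convexity argument first gives density, with no bound on the size. We then take one fixed approximate median from the first stage and arrange copies of it in a tree that corrects its own errors.

#### 3.2.1 Density

**Lemma 2.** *Every response is admissible. If $g$ is admissible, then any scenarios $(x^s,g(x^s))$ are consistent.*

*Proof.* The first claim follows from Lemma 1 and the identity $L(a\pi+b\mathbf 1)=\varphi(a)L\pi$. For the second, suppose that $ax_i^s+a'x_i^t\ge b$ for all $i$. Applying $g$ to $ax^s\ge b\mathbf 1-a'x^t$ gives $ag(x^s)+a'g(x^t)\ge b$. So $(g(x^s),g(x^t))$ lies in every half-plane that contains the points $(x^s_i,x^t_i)$. ∎

**Lemma 3.** *Let $G_1,\dots,G_m$ be $k$-terminal unit networks with responses $g_j$, and let $H$ be an $m$-terminal unit network with response $h$. Then $h(g_1,\dots,g_m)$ is $\varepsilon$-close to the response of a unit network of size polynomial in $|H|$, $\sum_j|G_j|$ and $1/\varepsilon$.*

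*Proof.* Replace each pipe of each $G_j$ by $R$ parallel copies. Identify corresponding terminals of the $G_j$, and identify the output of $G_j$ with terminal $j$ of $H$.

For $x\in[0,1]^k$, all potentials lie in $[0,1]$. Let $z_j$ be the potential at the output of $G_j$. The output of $H$ has potential $h(z)$. The flow that $H$ draws from $G_j$ is at most $|H|$ in absolute value, so Lemma 1(iii) gives
$$|z_j-g_j(x)|\le|G_j|\,\omega(|H|/R).$$
A polynomially large $R$ makes this at most $\varepsilon$, and $h$ is $1$-Lipschitz. ∎

Let $M_m$ be the response of the unit star with $m$ terminals and the output at its center. It is a symmetric function, and $M_2$ is the midpoint. For the three-way junction $M=M_3$, solving $\varphi(1-z)=2\varphi(z)$ gives
$$M(1,0,0)=\frac1{1+2^\alpha}\neq\frac13.\tag{2}$$
This is the only use of the hypothesis $\alpha\ne1$. We apply $M$ to triples of vectors coordinate by coordinate.

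**Proposition 1.** *Let $K\subseteq\mathbb R^N$ be nonempty, compact, convex and closed under $M$. Let $y\in\mathbb R^N$ be such that, for every pair of coordinates, some point of $K$ agrees with $y$ on that pair. Then $y\in K$.*

*Proof.* For $\delta>0$, put $K_\delta=K+[-\delta,\delta]^N$. This set is closed under $M$, because $M$ is $1$-Lipschitz. It is full-dimensional, so by [19, Theorem 18.8] it is the intersection of its supporting half-spaces at boundary points with a unique supporting hyperplane. Let $z_0$ be such a point, with outer normal $\nu$.

By equivariance and convexity, the cone $\bigcup_{t>0}t(K_\delta-z_0)$ is closed under $M$. By continuity, so is its closure, which is the half-space $\{\nu^\top z\le0\}$. Since $M$ is odd, the opposite half-space is closed under $M$ as well. Hence so is the hyperplane $\{\nu^\top z=0\}$.

Suppose that $\nu$ has three nonzero coordinates, say the first three. For $a,b\in\mathbb R^3$, the hyperplane contains the points
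$$\Big(\frac{a_j}{\nu_1},\ \frac{b_j}{\nu_2},\ -\frac{a_j+b_j}{\nu_3},\ 0,\dots,0\Big),\qquad j=1,2,3.$$
Applying $M$ to them gives $M(a)+M(b)=M(a+b)$. Then $1=M(1,1,1)=3M(1,0,0)$, which contradicts (2).

Thus $K_\delta$ is defined by inequalities in at most two variables each. The point $y$ satisfies all of them, so $y\in K_\delta$. Let $\delta\to0$. ∎

**Proposition 2.** *For every $\varepsilon>0$, every admissible function is $\varepsilon$-close to the response of a unit network.*

*Proof.* Let $\mathcal R$ be the closure, in the uniform norm on $[0,1]^k$, of the responses of $k$-terminal unit networks. It is compact by the Arzelà–Ascoli theorem. It contains each coordinate $x_i$, which is the response of one dead-end pipe. By Lemma 3, it is closed under $M_2$ and $M$. In particular, it is convex.

For a finite set $X\subseteq[0,1]^k$, the restrictions of the functions in $\mathcal R$ to $X$ form a set $K$ as in Proposition 1. This set contains the restriction of every convex combination of coordinates. By Lemma 2 and Proposition 1, it contains the restriction of every admissible function. All these functions are $1$-Lipschitz, so it suffices to take for $X$ a fine grid. ∎

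#### 3.2.2 Networks of polynomial size

Using Proposition 2, we fix a $3$-terminal unit network $B$ whose response $\beta$ is $2^{-22}$-close to the median. We also fix an integer $R$ with $|B|\,\omega(|B|/R)\le2^{-22}$. Both depend only on $\alpha$.

A median is accurate when two of its three inputs are accurate. The next lemma decides which input may be inaccurate in which scenario.

**Lemma 4.** *Let $D=\lceil60\ln(N/\varepsilon)\rceil$. One can assign positive tolerances $\tau_v(s)$, $s=1,\dots,N$, to the vertices $v$ of the complete ternary tree of depth $D$ so that:*

*(a) at the root, all tolerances equal $\varepsilon$;*

*(b) for each inner vertex $v$ and each $s$, two children have tolerance $\tau_v(s)/2$ and the third has tolerance $2^{17}\tau_v(s)$;*

*(c) at each leaf, at most two tolerances are smaller than $1$.*

*Proof.* We proceed from the root. At a vertex $v$, give scenario $s$ the weight $\tau_v(s)^{-1/9}$. Order the scenarios by nonincreasing weight, and split them into three classes by position modulo $3$. At child $j$, multiply the tolerances of class $j$ by $2^{17}$ and halve the others. This gives (b).

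The weight of a three-element set of scenarios is the product of the weights of its elements. Let $\Phi_v$ be the total weight of all such sets. We claim that those meeting class $j$ have total weight at least $\Phi_v/3$.

Take a set that avoids class $j$, and let $r\ge3$ be its last position. Exactly one of the positions $r-1,r-2$ lies in class $j$. Replace $r$ by that position. The new set meets class $j$ in exactly one element, its weight is at least as large, and it arises from at most two sets. This proves the claim.

On passing to child $j$, the weight of a set that avoids class $j$ is multiplied by $2^{1/3}$. The weight of any other set is multiplied by at most $2^{1/3}/4$. Therefore
$$\Phi_{\rm child}\le2^{1/3}\cdot\tfrac34\,\Phi_v\le e^{-1/20}\,\Phi_v.$$
At the root, $\Phi\le N^3\varepsilon^{-1/3}$, so $\Phi\le1$ at every leaf. Three tolerances below $1$ would force $\Phi>1$. ∎

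We now build a unit network $H$ whose terminals are the leaves of this tree. For each inner vertex $v$ at depth $t$, take a copy $B_v$ of $B$ in which each pipe is replaced by $R^t$ parallel pipes. Identify the output of $B_v$ with $v$, and its terminals with the children of $v$. The output of $H$ is the root. We have
$$|H|\le(3R)^D|B|=(N/\varepsilon)^{O(1)}.$$

**Lemma 5.** *Fix $s$ and $y\in\mathbb R$, and write $\tau_v=\tau_v(s)$. If every leaf $v$ of $H$ is held at a potential within $\tau_v$ of $y$, then the output is within $\varepsilon$ of $y$.*

*Proof.* Let $\theta$ be the maximum of $|\pi_v-y|/\tau_v$ over the vertices of the tree. Suppose that $\theta>1$. The maximum is then attained at an inner vertex $v$, say at depth $t$. Let $z\in\mathbb R^3$ be the potentials of its children.

By (b), the children of $v$, and its parent and siblings if it has any, have tolerances at most $2^{18}\tau_v$. By the maximum principle, all potentials in $B_v$ and in the parent's copy of $B$ lie in an interval of length
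$$\ell=2^{19}\theta\tau_v.$$
So the parent's copy draws a flow of absolute value at most $R^{t-1}|B|\varphi(\ell)$ from $v$. Apply Lemma 1(iii) inside $B_v$, comparing with the solution that has terminal values $z$ and no load at $v$. This gives
$$|\pi_v-\beta(z)|\le|B|\,\ell\,\omega(|B|/R)\le2^{-22}\ell.$$
Also $|\beta(z)-\operatorname{med}z|\le2^{-22}\ell$. Two entries of $z$ are within $\theta\tau_v/2$ of $y$, and therefore so is $\operatorname{med}z$. Adding the three bounds gives
$$\theta\tau_v\le\tfrac12\theta\tau_v+2^{-21}\ell=\tfrac34\theta\tau_v,$$
a contradiction. Hence $\theta\le1$, and (a) completes the proof. ∎

*Proof of Theorem 1.* (i) For each leaf $v$, choose a convex combination $\lambda_v(x)$ of the coordinates with $\lambda_v(x^s)=y^s$ whenever $\tau_v(s)<1$. This is possible by (c) and consistency. By Carathéodory's theorem in the plane, three coordinates suffice.

Both $\lambda_v(x^s)$ and $y^s$ lie in $[0,1]$, so $|\lambda_v(x^s)-y^s|\le\tau_v(s)$ for every $s$. Let $h$ be the response of $H$. Lemma 5 gives
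$$\big|h\big((\lambda_v(x^s))_v\big)-y^s\big|\le\varepsilon\qquad\text{for all }s.$$

On a path of $m$ unit pipes between potentials $a$ and $b$, node $j$ has potential $a+(j/m)(b-a)$, and a dead-end pipe copies this value to an output. Each $\lambda_v$ is a composition of two convex combinations of two numbers. By Lemma 3, it is therefore $\varepsilon$-close to the response of a unit network of size $\varepsilon^{-O(1)}$.

One more application of Lemma 3 composes these networks with $H$. The result has size $(N/\varepsilon)^{O(1)}$ and error at most $3\varepsilon$. We replace $\varepsilon$ by $\varepsilon/3$. Given the fixed network $B$, every step takes polynomial time.

(ii) Limits of responses are admissible by Lemma 2. Conversely, take a grid of at most $(3/\varepsilon)^k$ points such that every point of $[0,1]^k$ is within $\varepsilon/4$ of the grid. The values of an admissible function on it are consistent by Lemma 2. Apply (i) with accuracy $\varepsilon/2$, use the Lipschitz property of both functions, and enlarge $C$. ∎

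### 3.3 Characterization of feasible regions

From now on $\alpha=2$. We say that $S'$ *$\varepsilon$-approximates* $S$ if $S\subseteq S'\subseteq S+[-\varepsilon,\varepsilon]^k$. A set $S\subseteq\mathbb R^k_+$ is *down-closed* if $0\le d'\le d\in S$ implies $d'\in S$. *Star-shaped* means star-shaped with respect to the origin.

**Theorem 2.** *Let $\varepsilon>0$.*

*(i) Every capacity region is compact and down-closed. Conversely, every nonempty compact down-closed set is $\varepsilon$-approximated by the capacity region of a delivery network.*

*(ii) If the intervals $[\underline\pi_v,\bar\pi_v]$ have a common point, then $\mathcal F$ is compact and star-shaped. Conversely, every nonempty compact star-shaped set is $\varepsilon$-approximated by the feasible region of such a network.*

*(iii) Every nonempty compact subset of $\mathbb R^k$ is $\varepsilon$-approximated by $\{d:(d,1)\in\mathcal F\}$ for some gas network with $k+1$ customers.*

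*In each case, all pipes can be taken identical.*

Theorem 1 concerns prescribed potentials. We first transfer it to prescribed withdrawals. We then encode a gauge function of the target set in the potentials of a few nodes, which we call sensors.

**Proposition 3.** *Let $g_1,\dots,g_m$ be admissible functions of $(x_0,\dots,x_k)$, and let $0<\delta\le1$. There is a connected network of identical pipes with distinct nodes $0,\dots,k,o_1,\dots,o_m$ such that, for all $d\in\mathbb R^k$, all customers $i$, all $j$ and all nodes $v$,*
$$|u_i(d)-\psi(d)_i|\le\delta\|d\|^2,\qquad|u_{o_j}(d)-g_j(0,\psi(d))|\le\delta\|d\|^2,\qquad|u_v(d)|\le(1+\delta)\|d\|^2.$$
*Given unit networks $H_j$ whose responses are $\delta/4$-close to $g_j$, it is constructed in time polynomial in $k$, $\sum_j|H_j|$ and $1/\delta$.*

*Proof.* The networks $H_j$ exist by Theorem 1. Identify their corresponding terminals, and let $o_j$ be the output of $H_j$. Put $n=\sum_j|H_j|$ and $J=\lceil18n/\delta\rceil$. Join node $0$ to each customer by $J$ further pipes, and give every pipe conductance $1/J$.

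Let $U$ be the maximum of $|u_i|$ over the customers. By the maximum principle, $|u_v|\le U$ at every node. So each pipe of each $H_j$ carries at most $\sqrt{2U}/J$. Flow balance at customer $i$ gives
$$|\varphi(u_i)-d_i|\le\kappa\sqrt U,\qquad\kappa=\sqrt2\,n/J\le\tfrac12.$$
Hence $\sqrt U\le2\|d\|$. Using $\big|a|a|-b|b|\big|\le(|a|+|b|)|a-b|$, we obtain
$$|u_i-\psi(d)_i|\le6\kappa\|d\|^2\le\tfrac\delta2\|d\|^2.$$
This proves the first and third bounds. For the second, $u_{o_j}$ is the response of $H_j$ at $(0,u_1,\dots,u_k)$. That response is $1$-Lipschitz, and $\operatorname{osc}(0,\psi(d))\le2\|d\|^2$. ∎

*Proof of Theorem 2.* Each region is a continuous image of a compact set of potentials, so it is compact. Capacity regions are down-closed by Lemma 1(ii). If $\pi^*$ lies in all the intervals and $\pi$ is feasible for $d$, then $\pi^*\mathbf 1+t^2(\pi-\pi^*\mathbf 1)$ is feasible for $td$ when $0\le t\le1$.

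It remains to approximate a given set $S$. Below, $\eta\in(0,1)$ is small and $\mu=\sqrt{(1+\eta)/(1-\eta)}$.

(i) Take a finite $\varepsilon/2$-net of $S$, and add $\frac\varepsilon2\mathbf 1$ to its points to obtain a set $P$. The union $S'$ of the boxes $[0,p]$, $p\in P$, then $\varepsilon/2$-approximates $S$. Put
$$\gamma(x)=\min_{p\in P}\max_i\frac{x_i}{p_i^2},\qquad\Lambda=\max_{p,i}p_i^2,\qquad c=\frac1k\min_{p,i}p_i^2.$$
Then $S'=\{d\ge0:\gamma(\psi(d))\le1\}$, and $\|x\|\le\Lambda\gamma(x)$ for $x\ge0$.

Each function $x_0+c(x_i-x_0)/p_i^2$ is admissible. When $x_0=0$ and $x\ge0$, its value lies between $x_0$ and $\bar x=(x_1+\dots+x_k)/k$. For numbers $a,b$ in this range,
$$\min(a,b)=\operatorname{med}(x_0,a,b),\qquad\max(a,b)=\operatorname{med}(\bar x,a,b).$$
So there is an admissible $g$ with $g(0,x)=c\gamma(x)$ for all $x\ge0$.

Apply Proposition 3 to $g$ with $\delta=\eta c/\Lambda$. For $d\ge0$, the drop at the sensor $o$ lies between $(1-\eta)c\gamma(\psi(d))$ and $(1+\eta)c\gamma(\psi(d))$. Set $\Delta_o=(1+\eta)c$, and $\Delta_v=2\Lambda$ at all other nodes. Then $S'\subseteq\mathcal D\subseteq\mu S'$, which suffices for small $\eta$.

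(ii) The set $\psi(S)$ is compact and star-shaped. For $r>0$, put
$$\gamma(x)=\min\{t+\|x-tp\|/r:\ t\ge0,\ p\in\psi(S)\}.$$
This function is nonnegative, positively homogeneous and $1/r$-Lipschitz. It is at most $1$ on $\psi(S)$, and $\gamma(x)\le1$ implies that $x$ is within $r$ of $\psi(S)$. Hence $\|x\|\le\Lambda\gamma(x)$ for some $\Lambda$. Since $\psi^{-1}$ is uniformly continuous, we can choose $r$ so that $S'=\{d:\gamma(\psi(d))\le1\}$ $\varepsilon/2$-approximates $S$.

Admissible functions are odd, so we write $\gamma$ as a maximum of odd functions. Let $a_1,\dots,a_{2k}$ be the functions $\gamma(x)\max\{\pm x_i,0\}/\|x\|$, with value $0$ at the origin. They are $3/r$-Lipschitz. The functions $h_j(x)=a_j(x)-a_j(-x)$ are odd, homogeneous and $6/r$-Lipschitz, and $\max_jh_j=\gamma$.

Let $g_0$ be the mean of $x_0,\dots,x_k$, let $c=r/(6(k+1))$, and put
$$g_j=g_0+c\,h_j(x_1-x_0,\dots,x_k-x_0),\qquad j=1,\dots,2k.$$
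The choice of $c$ makes these functions nondecreasing, so they are admissible. Apply Proposition 3 to $g_0,\dots,g_{2k}$ with $\delta=\min\{1,\eta c/(2\Lambda)\}$. Then
$$\Big|\max_{j\ge1}(u_{o_j}-u_{o_0})-c\gamma(\psi(d))\Big|\le\eta c\,\gamma(\psi(d)).\tag{3}$$

Let $W=\max\{4\Lambda,2c\}$ and $\pi^*>W$. Start with the interval $[\pi^*-W,\pi^*+W]$ at every node. Lower the upper bound at $o_0$ to $\pi^*$, and raise the lower bound at each $o_j$, $j\ge1$, to $\pi^*-(1+\eta)c$. All the intervals contain $\pi^*$.

If $d\in S'$, the potentials $\pi_v=\pi^*+u_{o_0}-u_v$ are feasible. If $d\in\mathcal F$, then $u_{o_j}-u_{o_0}\le(1+\eta)c$ for all $j$, and (3) gives $d\in\mu S'$. Again a small $\eta$ suffices.

(iii) Apply (ii) with accuracy $\varepsilon'=\varepsilon/(1+\max_{s\in S}\|s\|)$ to the set $\{t(s,1):s\in S,\ 0\le t\le1\}$. If $(d,1)$ is within $\varepsilon'$ of $t(s,1)$, then $1-t\le\varepsilon'$, and so $\|d-s\|\le\varepsilon$. ∎

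## 4 Consequences for Solution Methodology

### 4.1 Guarantees

The networks in Theorem 2(i) have very unequal allowed drops. The next result shows that a large relaxation gap requires either unequal drops or very unequal demands.

**Theorem 3.** *Consider any delivery network.*

*(i) From $k+1$ stationary flow computations, one obtains a point of $\mathcal D$ whose throughput is within a factor $\min\{k,\sqrt\rho\}$ of the optimum.*

*(ii) With $Q=\sum_iq_i/\min_iq_i$, we have for every $T$*
$$\sigma_1\le\sigma_T\le\sigma^{\rm rel}\le\sqrt{\rho\,(1+2\ln Q)}\;\sigma_1.$$

*Proof.* (i) Since $\mathcal D$ is down-closed, serving the best single customer is within a factor $k$. That customer is found from the drops of the $k$ unit vectors.

Next, prescribe drop $0$ at node $0$ and drop $\min_v\Delta_v$ at all customers. Let $u^\circ$ be the solution with $Lu^\circ=0$ elsewhere. By the maximum principle, its withdrawals form a point of $\mathcal D$. For every $d\in\mathcal D$, Lemma 1(ii) gives $u(d)\le\rho u^\circ$. The throughput of $d$ is $\sum_{e=\{0,j\}}c_e\sqrt{u_j(d)}$, so it is at most $\sqrt\rho$ times that of $u^\circ$.

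(ii) Only the last inequality needs proof. Put $\Delta=\max_v\Delta_v$.

*Step 1: a valid inequality.* Let $S$ be a set of customers. Let $\zeta$ be a function on the nodes with $\zeta_0=0$ and $\zeta=1$ on $S$, and put $E(\zeta)=\sum_ec_e|\zeta_i-\zeta_j|^{3/2}$. We claim that
$$d(S):=\sum_{i\in S}d_i\le\sqrt\Delta\,E(\zeta)\qquad\text{for all }d\in\operatorname{conv}\mathcal D^{\rm rel}.\tag{4}$$
By linearity, we may assume $d\in\mathcal D^{\rm rel}$, with drops $u'$. The flow is acyclic, since $u'$ increases strictly along it. Decompose it into paths from node $0$, and let $f$ be the sum of the paths that end in $S$. Orient each pipe $e$ from $i$ to $j$ along the flow. Then
$$\sum_ew_ef_e^3\le\sum_ef_e(u'_j-u'_i)=\sum_{i\in S}d_iu'_i\le\Delta\,d(S).$$
By Hölder's inequality,
$$d(S)=\sum_ef_e(\zeta_j-\zeta_i)\le(\Delta\,d(S))^{1/3}E(\zeta)^{2/3},$$
which gives (4).

*Step 2: level sets of the true drop.* Let $d=\sigma q\in\operatorname{conv}\mathcal D^{\rm rel}$ with $\sigma>0$. Put $u=u(d)$ and $U=\max_vu_v$. For $0\le t<U$, let $m(t)$ be the total withdrawal at nodes with $u_v>t$. Flow conservation gives
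$$m(t)=\sum_{e=\{i,j\}:\ u_i\le t<u_j}c_e\sqrt{u_j-u_i}>0.$$
Hence $\min_id_i\le m(t)\le\sum_id_i$. Put $F(t)=\int_0^tm(s)^{-2}\,ds$.

Fix $t\in(0,U)$, and set $\chi(s)=F(\min\{s,t\})/F(t)$ and $\zeta_v=\chi(u_v)$. For $u_i<u_j$, Hölder's inequality gives
$$|\zeta_j-\zeta_i|^{3/2}\le\sqrt{u_j-u_i}\int_{u_i}^{u_j}\chi'(s)^{3/2}\,ds.$$
Summing over the pipes, we obtain $E(\zeta)\le\int_0^tm\,(\chi')^{3/2}=F(t)^{-1/2}$. Now (4), applied to the customers with $u_i>t$, yields
$$F(t)\le\Delta\,m(t)^{-2}.$$
In particular, $(\ln F)'\ge1/\Delta$ almost everywhere. So, if $\Delta<t<U$,
$$\frac{\Delta}{(\sum_id_i)^2}\,e^{(t-\Delta)/\Delta}\le F(\Delta)\,e^{(t-\Delta)/\Delta}\le F(t)\le\frac\Delta{(\min_id_i)^2}.$$
It follows that $U\le\Delta(1+2\ln Q)$. By homogeneity, $d/\sqrt{\rho(1+2\ln Q)}\in\mathcal D$. ∎

**Remark 1.** Part (ii) uses the assumption that gas enters only at node $0$. If stores may feed gas back into the network, their gain is unbounded even under uniform bounds [11, Remark 8].

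### 4.2 Matching limits

**Theorem 4.** *The following hold for networks of identical pipes, with $q=\mathbf 1$.*

*(i) For every integer $\rho\ge4$, some delivery network with this ratio, two customers and $\rho^{O(1)}$ pipes has $\sigma_2\ge\frac14\sqrt\rho\,\sigma_1$. Thus every convex set containing $\mathcal D$ overestimates $\sigma_1$ by at least this factor.*

*(ii) For every $\varepsilon>0$, it is NP-hard to approximate the throughput within $k^{1-\varepsilon}$, even when $\rho\le4k^2$.*

*(iii) Fix $T\ge2$. It is NP-hard to distinguish $\sigma_T\ge1/T$ from $\sigma_T\le2/\sqrt\rho$. This holds for every fixed integer $\rho>4T^2$, and also for $\rho=k^2$. In particular, for some $c>0$, it is NP-hard to approximate $\sigma_T$ within $n^c$ on networks with $n$ pipes.*

*(iv) For every fixed integer $a\ge1$, it is coNP-hard to distinguish gas networks with $[0,1]^k\subseteq\mathcal F$ from those with $[0,k^{-a}]^k\not\subseteq\mathcal F$.*

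The first three parts follow from one construction. We call a set of vertices of a hypergraph *independent* if it contains no edge.

**Lemma 6.** *Let $\Gamma$ be a hypergraph on $\{1,\dots,k\}$ with at least one edge and all edges of size two or three. Let $\rho\ge4$ be an integer. In time polynomial in $k$ and $\rho$, one can construct a delivery network of identical pipes with ratio $\rho$ such that:*

*(a) the indicator vector of every independent set lies in $\mathcal D$;*

*(b) every $d\in\mathcal D$ has $\|d\|\le\sqrt2$, and the set $\{i:d_i>\sqrt{3/(\rho-1)}\}$ is independent.*

*Proof.* Put $\delta=1/(\rho-1)\le1/3$. For an edge $e=\{i,j\}$ or $e=\{i,j,l\}$, let
$$g_e=\operatorname{med}(x_0,x_i,x_j)\qquad\text{or}\qquad g_e=\operatorname{med}\big(x_0,x_i,\operatorname{med}(x_0,x_j,x_l)\big),$$
respectively. Then $g_e(0,x)=\min_{i\in e}x_i$ for $x\ge0$. These functions have at most four arguments, so Theorem 1 and Proposition 3 give a network with sensors $o_e$ in polynomial time. Set $\Delta_{o_e}=\delta$, and $\Delta_v=1+\delta$ at all other nodes.

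Part (a) is immediate from Proposition 3. For (b), a customer with the largest withdrawal gives $(1-\delta)\|d\|^2\le1+\delta$, so $\|d\|^2\le2$. The bound at $o_e$ then gives $\min_{i\in e}d_i^2\le\delta+\delta\|d\|^2\le3\delta$. ∎

*Proof of Theorem 4.* Note that $\sqrt{3/(\rho-1)}\le2/\sqrt\rho$ for $\rho\ge4$. We write $\operatorname{ind}(\Gamma)$ for the largest size of an independent set.

(i) Let $\Gamma$ be a single edge on two vertices. By (a), $\sigma_2\ge1/2$. By (b), $\sigma_1\le2/\sqrt\rho$.

(ii) Let $\Gamma$ be a graph, and take $\rho=3k^2+1$, so that the threshold in (b) is $1/k$. The throughput lies between $\operatorname{ind}(\Gamma)$ and $\sqrt2\operatorname{ind}(\Gamma)+1\le3\operatorname{ind}(\Gamma)$. For every $\varepsilon>0$, approximating $\operatorname{ind}(\Gamma)$ within $k^{1-\varepsilon}$ is NP-hard [20]. The factor $3$ is absorbed by decreasing $\varepsilon$.

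(iii) Suppose that the vertices of $\Gamma$ can be partitioned into $T$ independent sets. Serving one set in each period gives $\sigma_T\ge1/T$. Conversely, if $\sigma_T>2/\sqrt\rho$, then every customer withdraws more than $2/\sqrt\rho$ in some period. By (b), the vertices are then covered by $T$ independent sets.

Deciding whether such a partition exists is NP-complete [21]. For $T=2$ it is Set Splitting with sets of size at most three, and for $T\ge3$ it is Graph $T$-Colorability. For $\rho=k^2$, the gap is $k/(2T)$ and $n=k^{O(1)}$.

(iv) Let $\Gamma$ be a graph on $\{1,\dots,k-1\}$ with edge set $A$, and let $1\le r<k-1$ be an integer. Deciding whether $\operatorname{ind}(\Gamma)\le r$ is coNP-complete [21]. We form two lists of admissible functions:

- the first consists of $\operatorname{med}(x_0,x_i,x_k)$ for $i=1,\dots,k-1$;
- the second consists of $\operatorname{med}(x_0,x_i,x_j)$ for $\{i,j\}\in A$, and $r$ copies of $x_k$.

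Pad both lists with copies of $x_0$ to length $m=k+|A|$. Let $g_1$ and $g_2$ be the star response $M_m$ applied to the two lists.

Put $\delta=1/(5m^4k^{2a})$. By Theorem 1, Lemma 3 and Proposition 3, we obtain a network with sensors $o_1,o_2$ in polynomial time. Use the bounds $[5-2\delta,9]$ at $o_1$, $[1,5]$ at $o_2$, and $[1,9]$ elsewhere. A vector $d\in[0,1]^k$ is then feasible if and only if $u_{o_1}-u_{o_2}\le2\delta$. For sufficiency, take $\pi_v=5+u_{o_2}-u_v$.

Suppose that $\operatorname{ind}(\Gamma)\le r$, and let $x_0=0$ and $x\ge0$. For $t\ge0$, put $S=\{1\le i<k:x_i>t\}$, and let $e(S)$ be the number of edges inside $S$. Deleting one endpoint of each such edge shows that $|S|\le e(S)+r$.

If $x_k\le t$, no entry of the first list exceeds $t$. Otherwise, $|S|$ entries of the first list and $e(S)+r$ entries of the second list exceed $t$. So the second list, when sorted, dominates the first. Since $M_m$ is symmetric and monotone, $g_1(0,x)\le g_2(0,x)$. Proposition 3 now gives $[0,1]^k\subseteq\mathcal F$.

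Suppose instead that $\Gamma$ has an independent set of size $r+1$. Let $d$ equal $k^{-a}$ on this set and at customer $k$, and $0$ elsewhere. On a list of $j$ ones and $m-j$ zeros, $M_m$ equals $j^2/(j^2+(m-j)^2)$. These fractions increase strictly with $j$ and have denominators at most $m^2$, so consecutive ones differ by at least $m^{-4}$. The two lists have $r+1$ and $r$ nonzero entries, all equal to $k^{-2a}$. Therefore
$$u_{o_1}-u_{o_2}\ge(m^{-4}-2\delta)\,k^{-2a}\ge3\delta,$$
and $d\notin\mathcal F$. ∎

**Remark 2.** All numerators and denominators in these reductions are polynomially bounded, so the hardness holds in the strong sense.

## 5 Conclusion

We characterized, up to closure, the pressure responses and feasible regions of passive gas networks. The nonlinearity of one three-way junction is enough to generate every shape that monotonicity and scaling allow. No convexification, even an exact one for the whole network, can therefore have a bounded gap in general. For delivery networks, the worst-case gap and the best polynomial-time approximation factor for storage over a fixed horizon are both of order $\sqrt\rho$, up to a logarithmic factor and, for the latter, unless $\mathrm P=\mathrm{NP}$.

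These are worst-case results. The network $B$ comes from a compactness argument, the exponent $C$ is large, and the constructed networks are far more meshed than real pipeline systems. It remains open which responses are limits of planar networks, and whether the logarithmic factor in Theorem 3(ii) can be improved.
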